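# A short proof and a correction of the limit theorems for the joint replenishment problem with minimum order quantities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the deterministic joint replenishment problem in which every item takes the smallest order interval allowed by its minimum order quantity and the basic cycle time $T$, and empty replenishments are not charged. Porras and Dekker stated two theorems on the cost as $T\to0$. They cover the cases where the minimum order intervals have pairwise irrational ratios and pairwise rational ratios. We derive both cases from one observation: finitely many distinct order times stay distinct under a small perturbation. In the rational case, the lower limit they state is false when there are three or more distinct minimum intervals, and we prove the correct value. We also remove the assumption on the ratios.

*Keywords:* Inventory; Joint replenishment; Minimum order quantities; Correction factor

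## 1. Introduction

A supplier who imposes a minimum order quantity (MOQ) in effect imposes a minimum time between two orders of an item. In the joint replenishment problem (JRP), each item is ordered at a multiple of a basic cycle time $T$, and exact methods such as those of Goyal [2] and Wildeman, Frenk and Dekker [9] search over $T$. Dagpunar [1] gave a correction factor that removes the set-up cost of occasions on which nothing is ordered. With this factor the cost can stay bounded as $T\to0$, so its behaviour near zero matters for the search. The corrected model is studied further by Porras and Dekker [5], and its complexity by Schulz and Telha [6] and Tuisov and Yedidsion [8].

For the JRP with MOQ, the behaviour near zero is the subject of Theorems 1 and 2 of Porras and Dekker [4]. Theorem 1 gives the limit of the cost when the minimum order intervals have pairwise irrational ratios. Theorem 2 gives its lower and upper limits when all ratios are rational. Their argument estimates a least common multiple for each pair of items. It takes four lemmas and uses a subsequence extraction, two systems of inequalities, a threshold on $T$ for each pair, and a sequence of primes. We know of no other proof.[^1]

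We count the orders of all items together in a fixed time window. One short lemma then confines the limiting order rate between two numbers, whatever the ratios. For irrational ratios the two numbers coincide. For rational ratios each is reached along an explicit sequence of cycle times.

One statement of [4] has to be changed. The lower limit in its Theorem 2 stops inclusion-exclusion after the pairs, and **it is false whenever there are at least three distinct minimum intervals**. We prove the exact value, which equals the stated one in all remaining cases. The other assertions of the two theorems are proved as stated, after merging items with equal minimum intervals as in [4, Remark 2].

Section 2 gives the model and a counting estimate. Sections 3.1–3.3 prove the two theorems, using no result of [4]. The rest of Section 3 explains the correction, treats arbitrary ratios and revisits the real case of [4]. Section 4 concludes.

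[^1]: Numbering and formulae refer to the report version of [4]. We have not compared them with the full text of the journal version or of [5].

## 2. The model

There are $M$ items, and each non-empty replenishment costs $A>0$. The notation is:

- $D_j>0$: demand rate of item $j$
- $h_j$: holding cost of item $j$, per unit and per unit of time
- $MOQ_j>0$: minimum order quantity of item $j$
- $a_j=MOQ_j/D_j$: minimum order interval of item $j$
- $k_j(T)=\lceil a_j/T\rceil$: smallest feasible multiplier, as used in [4]
- $t_j(T)=Tk_j(T)$: resulting order interval
- $H=\frac12\sum_j h_jMOQ_j$: holding cost when each item orders exactly its MOQ

Bold letters denote the corresponding vectors. By definition,

$$a_j\le t_j(T)<a_j+T. \tag{1}$$

Items with equal $a_j$ are always ordered together. We merge them by adding their demands, adding their MOQs and averaging their $h_j$ with weights $D_j$. This changes neither $H$ nor the cost defined below. *From now on the $a_j$ are distinct.*

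For positive real numbers, let $\operatorname{lcm}$ denote the least positive number that is an integer multiple of each of them. If there is none, put $\operatorname{lcm}=\infty$ and $1/\infty=0$. For a vector $\mathbf t$ of positive reals define

$$\rho(\mathbf t)=\sum_{\emptyset\ne S\subseteq\{1,\dots,M\}}\frac{(-1)^{|S|+1}}{\operatorname{lcm}(t_j:j\in S)}. \tag{2}$$

The correction factor of [1] is $\Delta(\mathbf k)=\rho(\mathbf k)$. Multiplying a vector by $T$ multiplies each lcm by $T$, so $\Delta(\mathbf k(T))/T=\rho(\mathbf t(T))$. The average cost with correction factor is therefore

$$TC^{(c)}(T)=\frac{A\,\Delta(\mathbf k(T))}{T}+\frac12\sum_{j}h_jD_jt_j(T)=A\,\rho(\mathbf t(T))+H+o(1)\qquad(T\to0), \tag{3}$$

where the last step uses (1). It remains to study $\rho(\mathbf t(T))$.

Call a positive integer multiple of some $t_j$ an *order time* of $\mathbf t$. Let $N(\mathbf t,L)$ be the number of distinct order times in the open interval $(0,L)$. The following is the classical error estimate of the Eratosthenes–Legendre sieve. Inclusion-exclusion counts with real order intervals also appear in Segev [7].

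**Proposition 1.** *For every positive vector $\mathbf t$ and every $L>0$,*

$$|N(\mathbf t,L)-L\rho(\mathbf t)|\le 2^M.$$

*In particular, $\rho(\mathbf t)\le\sum_j1/t_j$.*

**Proof.** The positive common multiples of the $t_j$, $j\in S$, are the multiples of their lcm, and there are none if it is infinite. Their number in $(0,L)$ thus differs from $L/\operatorname{lcm}(t_j:j\in S)$ by at most 1. Inclusion-exclusion over the $2^M-1$ sets $S$ gives the estimate. For the last claim, divide $N(\mathbf t,L)\le\sum_jL/t_j$ by $L$ and let $L\to\infty$. $\square$

So $\rho(\mathbf t)$ is the long-run number of orders per unit of time.

## 3. The cost for small $T$

### 3.1 Bounds on the order rate

**Lemma 1.** *Whatever the ratios $a_i/a_j$,*

$$\rho(\mathbf a)\;\le\;\liminf_{T\to0}\rho(\mathbf t(T))\;\le\;\limsup_{T\to0}\rho(\mathbf t(T))\;\le\;\sum_{j=1}^M\frac1{a_j}. \tag{4}$$

**Proof.** The last inequality follows from Proposition 1 and $t_j(T)\ge a_j$.

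For the first, fix $L$ and write each order time of $\mathbf a$ in $(0,L)$ in one way as $ra_j$, with $r$ a positive integer. These are finitely many distinct points of an open interval, and $rt_j(T)\to ra_j$ by (1). For small $T$, the corresponding points $rt_j(T)$ are therefore also distinct and lie in $(0,L)$. Hence $N(\mathbf t(T),L)\ge N(\mathbf a,L)$. Applying Proposition 1 to both sides gives

$$\rho(\mathbf t(T))\ge\rho(\mathbf a)-2^{M+1}/L\qquad\text{for all small }T.$$

Since $L$ is arbitrary, the first inequality follows. $\square$

The argument shows that $\rho$ is lower semicontinuous. For two items this amounts to the familiar upper semicontinuity of Thomae's function.

### 3.2 Irrational ratios

**Theorem 1.** *If $a_i/a_j$ is irrational for all $i\ne j$, then*

$$\lim_{T\to0}\frac{\Delta(\mathbf k(T))}{T}=\sum_{j=1}^M\frac{D_j}{MOQ_j}\qquad\text{and}\qquad\lim_{T\to0}TC^{(c)}(T)=A\sum_{j=1}^M\frac{D_j}{MOQ_j}+H.$$

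**Proof.** No two of the $a_j$ have a positive common multiple, so (2) gives $\rho(\mathbf a)=\sum_j1/a_j$. The two ends of (4) coincide, and (3) gives the cost. $\square$

**Remark 1.** For two items, $\rho(t_i,t_j)=1/t_i+1/t_j-1/\operatorname{lcm}(t_i,t_j)$. Theorem 1 applied to this pair shows that $\operatorname{lcm}(t_i(T),t_j(T))\to\infty$ when $a_i/a_j$ is irrational. This recovers Lemma 1 and Corollary 1 of [4].

### 3.3 Rational ratios

**Theorem 2.** *If the $a_j$ are distinct and all ratios $a_i/a_j$ are rational, then*

$$\liminf_{T\to0}TC^{(c)}(T)=A\,\rho(\mathbf a)+H,\qquad\limsup_{T\to0}TC^{(c)}(T)=A\sum_{j=1}^M\frac{D_j}{MOQ_j}+H. \tag{5}$$

**Proof.** By (3), it suffices to reach each end of (4) along a sequence $T\to0$. Write $a_j=n_jg$ with $g>0$ and distinct positive integers $n_j$. Put $n=\max_jn_j$, and let $q\to\infty$ through the positive integers.

At $T=g/q$ we have $\mathbf t(T)=\mathbf a$, which gives the lower end.

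At $T=g/(q+1/n)$ we have $k_j=\lceil qn_j+n_j/n\rceil=qn_j+1$. For $i\neq j$, the number $\gcd(k_i,k_j)$ divides $n_ik_j-n_jk_i=n_i-n_j\ne0$, so it is less than $n$. Hence

$$\operatorname{lcm}(t_i,t_j)=\frac{t_ik_j}{\gcd(k_i,k_j)}\ge\frac{a_ik_j}{n}\to\infty.$$

All terms of (2) with $|S|\ge2$ therefore tend to zero, and $\rho(\mathbf t(T))\to\sum_j1/a_j$. This is the upper end. $\square$

The first sequence is used in [4] for a single pair of items. The second uses the standard device for producing nearly coprime integers, known from Gödel's $\beta$-function lemma.

This completes the proof of the two theorems.

### 3.4 The lower limit stated by Porras and Dekker

In place of $\rho(\mathbf a)$, Theorem 2 of [4] has

$$B(\mathbf a)=\sum_j\frac1{a_j}-\sum_{i<j}\frac1{\operatorname{lcm}(a_i,a_j)}.$$

There $\operatorname{lcm}(a_i,a_j)$ is written $a_in_0$, where $a_i/a_j=m_0/n_0$ in lowest terms. We read the second sum as running over unordered pairs, as in Proposition 1 of [4]. Ordered pairs would give a still smaller value.

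For a counterexample take $\mathbf a=(1,2,3)$. Then

$$B(\mathbf a)=\tfrac{11}{6}-\left(\tfrac12+\tfrac13+\tfrac16\right)=\tfrac56.$$

But item 1 alone forces $\Delta(\mathbf k(T))/T\ge1/t_1(T)\to1$. The correct lower limit of the order rate is $\rho(\mathbf a)=1$. The same failure occurs in general.

**Proposition 2.** *Let the $a_j$ be distinct with rational ratios. Then $B(\mathbf a)=\rho(\mathbf a)$ if $M\le2$, and $B(\mathbf a)<\rho(\mathbf a)$ if $M\ge3$.*

**Proof.** Put $\ell=\operatorname{lcm}(a_1,\dots,a_M)$. Consider an order time in $(0,\ell]$ at which exactly $\nu$ items are ordered. It contributes $1$ to $\ell\rho(\mathbf a)$, and it contributes

$$\nu-\binom\nu2=1-\frac{(\nu-1)(\nu-2)}2$$

to $\ell B(\mathbf a)$. The contributions are equal for $\nu\le2$, and the second is smaller for $\nu\ge3$. Finally, $\nu\le M$ always, with equality at time $\ell$. $\square$

Thus the expression in [4] is a valid lower bound, and Theorem 2 proves it to be the lower limit in exactly the cases where it is one.

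### 3.5 Arbitrary ratios

The results of [4] leave out data in which some ratios are rational and others are not. To cover these we use Dirichlet's theorem on simultaneous approximation [3, Chapter XI]: *given reals $a_1,\dots,a_M$ and $\varepsilon>0$, there is a positive integer $q$ such that every $qa_j$ is within $\varepsilon$ of an integer.*

**Theorem 3.** *The formulae (5) hold for all distinct positive $a_1,\dots,a_M$.*

**Proof.** Again we must reach both ends of (4). Apply Dirichlet's theorem with $\varepsilon=1/s^2$ and multiply the resulting $q$ by $s$, for $s=1,2,\dots$. This gives a sequence $q\to\infty$ and integers $p_j=p_j(q)$ with $qa_j-p_j\to0$. Put $\delta=1/(2\max_ja_j)$. Since $0<\delta a_j\le\frac12$, for large $q$ we have

$$k_j\!\left(\frac1{q-\delta}\right)=p_j,\qquad k_j\!\left(\frac1{q+\delta}\right)=p_j+1.$$

For each pair $i\ne j$ with rational ratio, fix positive integers $u\ne v$ with $ua_i=va_j$. The integer $up_i-vp_j$ tends to zero, so $up_i=vp_j$ for large $q$.

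First take $T=1/(q-\delta)$. If all ratios within a set $S$ are rational, then $t_j/a_j=Tp_j/a_j$ has the same value for all $j\in S$, and this value tends to 1. So $\operatorname{lcm}(t_j:j\in S)\to\operatorname{lcm}(a_j:j\in S)$. For any other $S$ the same convergence holds, with limit $\infty$, by Remark 1. Hence $\rho(\mathbf t(T))\to\rho(\mathbf a)$ term by term.

Now take $T=1/(q+\delta)$. For a pair with rational ratio, $\gcd(k_i,k_j)$ divides $uk_i-vk_j=u-v\ne0$, so $\operatorname{lcm}(t_i,t_j)\to\infty$ as in Theorem 2. For the other pairs this holds by Remark 1. Hence $\rho(\mathbf t(T))\to\sum_j1/a_j$. $\square$

### 3.6 Real case

The case in [4] has eight items, with $A=950$ euros, $h_j=0.325$ euros per unit per year and $MOQ_j=10\,000$. Hence $H=13\,000$ euros per year. Before merging, the weekly demands take the six distinct values 195, 323, 352, 388, 408 and 489.

For a set $S$ of these values, the corresponding term of (2) has absolute value $\gcd(S)/10\,000$ per week. Grouping the terms by $|S|$, the number of orders per $10\,000$ weeks is

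$$2155-50+25-15+6-1=2120.$$

With 52 weeks in a year, Theorem 2 gives, in euros per year,

$$\liminf_{T\to0}TC^{(c)}(T)=23\,472.80,\qquad\limsup_{T\to0}TC^{(c)}(T)=23\,645.70.$$

The upper limit matches the 23 645 reported in [4]. The lower limit reported there is 23 354, while our own evaluation of the formula with $B(\mathbf a)$ gives 23 398.70. All these values are well above the cost of 17 297 of the policy found in [4], so the correction does not affect that policy.

## 4. Conclusions

With the smallest feasible multipliers, and with items of equal minimum interval merged, the cost of the JRP with MOQ and correction factor has two extreme limit values as $T\to0$. The lower one is the cost of ordering each item exactly at its MOQ and sharing the set-up whenever orders coincide. The upper one is the cost of the same orders with no sharing. The proof for pairwise irrational or pairwise rational ratios needs only a count in a finite window and two explicit sequences, and Dirichlet's theorem extends it to all ratios. Our results concern these limits only. We make no claim about the search algorithms of [4] or the cut-off on $T$ that they use.
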